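\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Sample Complexity of Hypothesis Selection\\ at Every Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em hypothesis selection}, a learner knows $n$ distributions and samples from an unknown target. It must come within total variation distance $\alpha\cdot\opt+\eps$ of the target, where $\opt$ is the distance of the best of the $n$. For $\alpha\ge2$, the sample complexity is $\Theta(\log n/\eps^2)$. For $\alpha<2$ it must grow with the domain size $N$, and the known bounds ranged from $\sqrt N$ to nearly $N$.

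We determine the tradeoff between the approximation factor and the number of samples. For $\eps\le c\ga^2$, factor $2-\ga$ has sample complexity
\[
\tilde\Theta\left(\frac{\log n}{\eps^2}+\frac{N}{\log(N/\log n)}\Bigl(\frac{\ga^5}{\eps^2}+\frac{\ga^{5/2}}{\eps}\Bigr)\right),
\]
and this expression is tight up to universal constants whenever $\ga\ge(\log n/N)^{1/6}$. Thus {\em every fixed factor below $2$ costs as much as factor $1$}, and the cost vanishes with the {\em fifth power} of the distance to $2$. The same law holds for proper learners with factor $3-\ga$ when $\log n\le\sqrt N$.

Our learner runs multiplicative weights over the elements of the domain, using nonlinear versions of the Scheff\'e test that have exactly unbiased estimators.
\end{abstract}

\section{Introduction}

Let $\Q=\{q_1,\ldots,q_n\}$ be a known class of distributions, let $p$ be an unknown distribution on the same domain, and let $\opt=\min_i\tv(p,q_i)$. A learner has {\em approximation factor} $\alpha$ if, for every $p$, it turns independent samples from $p$ into a distribution $\hat q$ with
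\begin{equation}\label{eq:goal}
\tv(\hat q,p)\le\alpha\cdot\opt+\eps\qquad\text{with probability at least }1-\delta .
\end{equation}
It is {\em proper} if always $\hat q\in\Q$. Bousquet, Braverman, Efremenko, Kol, and Moran~\cite{BBEKM21} frame the subject around one question: which pairs of an approximation factor and a sample size are attainable?

\paragraph{Factor $2$ and above.}
Yatracos~\cite{Yat85} gave a proper learner with factor $3$ and $O(\log(n/\delta)/\eps^2)$ samples (see~\cite{DL01}). Bousquet, Kane, and Moran~\cite{BKM19} showed that improper learners attain factor $2$, and~\cite{BBEKM21} brought the sample size down to $\tilde O(\log n/\eps^2)$. Kale, Shaeiri, and Talwar~\cite{KST26} recently obtained the optimal $O(\log(n/\delta)/\eps^2)$; see also~\cite{AAC26}. This settles the question for $\alpha\ge2$.

\paragraph{What does a smaller factor cost?}
Factor $2$ is optimal in the sense that no smaller factor is attainable with a sample size independent of the domain. On a domain of size $N$, Chan, Diakonikolas, Servedio, and Sun~\cite{CDSS14} proved that any fixed $\alpha<2$ requires $\Omega(\sqrt N)$ samples. There are similar bounds for proper learners with $\alpha<3$~\cite{BKM19,AACS26}. These arguments rest on the birthday paradox, and they stop working once the sample contains collisions. At the other end, factor $1$ is attained by estimating each distance $\tv(p,q_i)$, which takes about $N/(\eps^2\log N)$ samples~\cite{VV11,JHW18}.

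Between $\sqrt N$ and $N/\log N$ samples, collisions reveal more and more moments of $p$, so one might expect the best factor to descend gradually from $2$ to $1$. The hardness of estimating distances does not rule this out, since learners with factor $2$ already succeed without estimating any distance. We show that there is no gradual descent on this scale, and we find the rate at which the descent does occur.

\subsection{Our Results}

Let $m_\alpha=m_\alpha(N,n,\eps,\delta)$ be the least sample size with which~\eqref{eq:goal} is attainable for every class of at most $n$ distributions on $[N]$. Let $m^{\sf prop}_\alpha$ be the same quantity for proper learners. Throughout, $n\ge2$, $0<\delta\le1/10$, and
\[
\ell=\ln(n/\delta),\qquad K=N/\ell\ge2 .
\]
(If $K<2$, the empirical distribution already learns $p$ from $O(\ell/\eps^2)$ samples.) The letters $c,C$ denote positive universal constants that may change between occurrences. Define
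\[
m^\star=\frac{\ell}{\eps^2}+\frac{N}{\ln K}\left(\frac{\ga^5}{\eps^2}+\frac{\ga^{5/2}}{\eps}\right).
\]

\begin{theorem}\label{thm:main}
Let $0<\ga\le1$ and $0<\eps\le c\ga^2$. If $\ga\ge K^{-1/6}$, then
\[
c\,m^\star\le m_{2-\ga}\le C\,m^\star .
\]
For all smaller $\ga$, we have $c\,m^\star\le m_{2-\ga}\le C\,m^\star\ln^2K$.
\end{theorem}

\begin{theorem}\label{thm:proper}
Let $0<\ga\le2$ and $0<\eps\le c\ga^2$. The upper bounds of Theorem~\ref{thm:main} hold for $m^{\sf prop}_{3-\ga}$. So does the lower bound, provided $\ell\le\sqrt N$.
\end{theorem}

Combining the lower bound for a fixed $\ga$ with the upper bound for factor $1$ gives a dichotomy.

\begin{corollary}\label{cor:fixed}
For every fixed $\alpha\in[1,2)$ and all $\eps\le c(2-\alpha)^2$,
\[
m_\alpha=\Theta_\alpha\left(\frac{N}{\eps^2\,\ln\bigl(N/\ln(n/\delta)\bigr)}\right).
\]
\end{corollary}

So, up to constants depending on $\alpha$, hypothesis selection has just two sample complexities, one for $\alpha\ge2$ and one for $\alpha<2$. Theorem~\ref{thm:main} describes the passage between them. For $\eps\le c\ga^{5/2}$, and up to logarithms, factor $2-\ga$ on $N$ elements costs as much as factor $1$ on $\ga^5N+\ell$ elements. In particular, for small $\eps$, factor $2-(\ell/N)^{1/5}$ needs only $O(\ell\ln^2K/\eps^2)$ samples, and the exponent $1/5$ cannot be lowered. For comparison, mixing the outputs of a factor-$2$ learner and a factor-$1$ learner gives $\ga^2$ in place of $\ga^5$.

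\paragraph{Density estimation.}
For $n=2$ and even $N$, our hard class consists of two histograms with two pieces each. Enlarging a class can only decrease $\opt$, so the lower bound for improper learners extends to every class that contains these histograms. Take the class of $k$-piece histograms studied in~\cite{CDSS14}, which has an $\eps$-cover of size $(N/\eps)^{O(k)}$. For fixed $\alpha\in[1,2)$, constant $\delta$, small $\eps$, and $2\le k\le\sqrt N/\log(N/\eps)$, its agnostic sample complexity is therefore $\Theta_\alpha(N/(\eps^2\log N))$.

\subsection{Our Technique}

The learners of~\cite{BKM19,BBEKM21} compare hypotheses through statistics that are linear in $p$, and control the resulting adaptivity across rounds of sampling. To go below factor $2$ we use nonlinear statistics, and estimating one of these takes the entire sample. We therefore let the rounds run over the {\em elements of the domain}. In round $x$ the learner commits to the mass of $x$, then reads how often $x$ was sampled, and then reweights the hypotheses. The counts of different elements are independent, so every round sees fresh data.

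The nonlinear test must be linear at small scales up to a cubic correction, and must bend at every larger scale. We estimate such a test without any bias, by converting a Poisson count into the absolute value of a Gaussian observation and deconvolving.

For the lower bound, we start from a birthday-paradox instance and repair it so that its moments match up to logarithmic order. The repair may change $\opt$ only by a factor of $1+O(\ga)$. A weighted Markov--Bernstein inequality shows that this is possible.

\subsection{Additional Discussion of the Model}

We count samples only, and make no claims about running time. Some upper bound on $\eps$ in terms of $\ga$ is necessary: if $\eps\ge2\ga$, a factor-$2$ learner with additive error $\eps/2$ already satisfies~\eqref{eq:goal} with $\alpha=2-\ga$. We do not treat the range $\eps>c\ga^2$. We also leave open the factor $\ln^2K$ for $\ga<K^{-1/6}$, and the exact logarithm for proper learners when $\ell=N^{1-o(1)}$.

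\subsection{Additional Related Work}

Maintaining a distribution over hypotheses with an entropic potential is the approach of~\cite{BBEKM21}. The recent fast algorithms~\cite{Zou26,KST26,AAC26} use multiplicative weights and pointwise weighted medians or quantiles, and~\cite{AAC26} also designs its scores to pay for normalizing the output. With a linear test, our prediction rule is essentially such a quantile. Our update is the Prod rule~\cite{CMS07}. Choosing a prediction that keeps the total weight fixed is the idea of defensive forecasting~\cite{VTS05}.

The logarithmic gain in estimating nonsmooth functionals, and lower bounds by moment matching, come from~\cite{LNS99,VV11,WY16,JHW18}. Han and Shiragur~\cite{HS21} approximate Lipschitz functions of a Poisson mean by estimators with controlled coefficients. Proposition~\ref{prop:one} is a high-confidence variant of these results, and its kernel is of the type used in~\cite{SC90}. The closest lower bound is the tolerant testing bound of Canonne, Jain, Kamath, and Li~\cite{CJKL22}, which also has a linear and a quadratic regime. It concerns the distance to a single known distribution.

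\section{Proof Overview}

This section gives intuition only. Measure probabilities in expected counts, so that an element has rate $\la=mp(x)$. Suppose that we allow the noise of an estimator to grow by a factor of $e^{O(L)}$. Then we can estimate functions of $\la$ that vary on the scale
\begin{equation}\label{eq:R}
R(\la)=\sqrt{\la/L}+1/L .
\end{equation}
Averaging over the domain pays for $L\approx\log K$. Both of our bounds say that the price of factor $2-\ga$ is an additive error of about $\ga^{5/2}R(\la)$ per element.

\subsection{Where the Exponent Comes From}

Suppose that two hypotheses assign the rates $\la+\beta$ and $\la-\beta$ to many elements. The target agrees with one of them, except on a $\theta$ fraction of {\em spikes}. These lie at distance $s\approx\beta/\theta$ on the other side of $\la$, so the average rate is $\la$ in both cases. The best hypothesis has error $\beta$ per element. A learner that cannot tell the two cases apart has error $(2-O(\theta))\beta$. For $\theta=c\ga$, it misses factor $2-\ga$ by about $\ga\beta\approx\ga^2s$.

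How large can $s$ be? The two cases have equal means and variances, but their third moments differ by about $\beta s^2$. The adversary can cancel this difference, and all higher ones, by moving a few more elements a distance of about $R$. This adds $\beta s^2/R^2$ to $\opt$, which is affordable as long as it is at most $c\ga\beta$. Hence $s\approx\sqrt\ga R$, and the additive error is $\ga^{5/2}R$.

\subsection{A Test That Matches the Adversary}

Suppose that the learner predicts $r$, a hypothesis predicts $r+b$ with $b>0$, and the truth is $r+u$. The Scheff\'e test credits the hypothesis with $u$. Spikes defeat it, because a few very negative values of $u$ cancel many values $u=b$. We instead give the credit
\[
(b-\tau)_+\cdot\frac{\psi(u)}{\psi(b)},\qquad\tau\approx\ga^{5/2}R,
\]
where $\psi$ is increasing, is close to $u-cu^3/R^2$ near $0$, and grows like a square root. A correct hypothesis loses at most $\tau$ of its credit. A spike farther than $C\sqrt\ga R$ is discounted by a factor of $1-\ga$ through the curvature of $\psi$. For a nearer spike there are two cases. If $b\le\tau/\ga$, subtracting $\tau$ gives the same discount. Otherwise $b$ is at least a $\ga$ fraction of $|u|$, and the triangle inequality behind factor $2$ has enough slack.

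\section{Preliminaries}

Write $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$, so that $\tv(p,q)=\sum_x(p(x)-q(x))_+=\sum_x(p(x)-q(x))_-$. A function $g$ on the nonnegative integers has {\em increments at most $B$} if $|g(j+1)-g(j)|\le B$ for all $j$.

\subsection{Poisson Sampling}

For $Y\sim\Poi(\la)$, the Chernoff bound and the inequality $y\ln(y/\la)-y+\la\ge(\sqrt y-\sqrt\la)^2$ give, for $t\geq 0$,
\begin{equation}\label{eq:tail}
\Pr[\sqrt Y\ge\sqrt\la+t]\le e^{-t^2},\qquad\Pr[\sqrt Y\le\sqrt\la-t]\le e^{-t^2}.
\end{equation}
In the upper bounds, $m\ge\ell$ is an integer and $\la_x=mp(x)$. The learner receives independent counts $Y_x,Y'_x\sim\Poi(\la_x)$ for $x\in[N]$. By~\eqref{eq:tail}, these can be generated from $8m$ samples except with probability $e^{-2\ell}$.

\begin{lemma}\label{lem:conc}
If each $g_x$ has increments at most $B$, then $\mathrm{Var}\,g_x(Y_x)\le B^2\la_x$, and $\sum_xg_x(Y_x)$ is within $6B\sqrt{m\ell}$ of its mean except with probability $e^{-3\ell}$.
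\end{lemma}

\begin{proof}
The variance equals $\frac12\Ex(g_x(Y_x)-g_x(Y_x'))^2\le B^2\la_x$. For $|y|B\le1$, symmetrization gives
\[
\Ex e^{y(g_x(Y_x)-\Ex g_x(Y_x))}\le\Ex\cosh\bigl(yB(Y_x-Y'_x)\bigr)=e^{2\la_x(\cosh(yB)-1)}\le e^{2\la_xy^2B^2}.
\]
Multiply over $x$ and take $y=\pm\sqrt{\ell/m}/B$. The failure probability is at most $2e^{-4\ell}$.
\end{proof}

\subsection{The Resolution}

Fix $L\ge1$ and define $R$ by~\eqref{eq:R}. Since $1/L\le R(\la)$, for all $\la,\la'\ge0$,
\begin{equation}\label{eq:Rmove}
R(\la')\le R(\la)+\sqrt{|\la'-\la|\,R(\la)} .
\end{equation}
By Cauchy--Schwarz, every $v\in[0,\infty)^N$ satisfies
\begin{equation}\label{eq:Rsum}
\sum_xR(v_x)\le(m+\|v\|_1)\,\rho,\qquad\text{where}\quad\rho=\sqrt{\frac N{mL}}+\frac N{mL}.
\end{equation}

\section{Unbiased Nonlinear Tests}

\subsection{Deconvolving a Poisson Count}

Call $F:[0,\infty)\to\R$ {\em band-limited} if $\Phi(t)=F(t^2/2)$ is a smooth function of polynomial growth on $\R$ whose Fourier transform, as a tempered distribution, is supported in $[-\sqrt L,\sqrt L]$.

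\begin{lemma}\label{lem:deconv}
Suppose that $F$ is band-limited and $|\Phi'(t)|\le B_0(1+|t|)$. Then there is a function $g$ with increments at most $B_0e^{CL}$ such that $\Ex g(\Poi(\la))=F(\la)$ for all $\la\ge0$.
\end{lemma}

\begin{proof}
Fix an even smooth function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\kappa$ be the even Schwartz function with $\hat\kappa(\omega)=e^{\omega^2/2}\chi(\omega/\sqrt L)$. The functions $\hat\kappa$ and $\omega\hat\kappa$, and their first four derivatives, have $L^1$ norm at most $e^{CL}$. Hence
\[
|\kappa(y)|+|\kappa'(y)|\le e^{CL}(1+|y|)^{-4}.
\]
Put $\Theta=\Phi*\kappa$ and let $Z$ be a standard Gaussian. Since $\hat\kappa(\omega)e^{-\omega^2/2}=1$ on a neighborhood of the support of $\hat\Phi$, we have $\Ex\Theta(t+Z)=\Phi(t)$.

Both $\Theta'=\Phi'*\kappa$ and $\Theta''=\Phi'*\kappa'$ are bounded by $B_0e^{CL}(1+|t|)$. Also $\Theta'(0)=0$, because $\Theta$ is even. Therefore $|\Theta'(t)|\le B_0e^{CL}|t|$, which means that $v\mapsto\Theta(\sqrt{2v})$ is $B_0e^{CL}$-Lipschitz.

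Let $\Gamma_a$ be a Gamma variable with shape $a$ and scale $1$, and define $g(j)=\Ex\Theta(\sqrt{2\Gamma_{j+1/2}})$. Raising the shape by $1$ adds an independent exponential variable of mean $1$, so $g$ has the required increments. Finally, for $Y\sim\Poi(\la)$, the variables $\Gamma_{Y+1/2}$ and $(\sqrt{2\la}+Z)^2/2$ have the same law: both have Laplace transform $(1+y)^{-1/2}e^{-\la y/(1+y)}$. Thus $\Ex g(Y)=\Ex\Theta(\sqrt{2\la}+Z)=F(\la)$.
\end{proof}

We obtain band-limited functions by smoothing. Fix a random variable $\zeta$ with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. (Normalize the square of an even real Schwartz function with spectrum in $[-\frac12,\frac12]$.) For a Lipschitz function $f$, define
\[
\Sm f(\la)=\Ex f\Bigl(\tfrac12\bigl(\sqrt{2\la}+\zeta/\sqrt L\bigr)^2\Bigr)=\Ex f(\la+\xi_\la),\qquad\xi_\la=\sqrt{2\la/L}\,\zeta+\frac{\zeta^2}{2L}.
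\]
The function $\Sm f(t^2/2)$ is the convolution of $f(t^2/2)$ with the density of $\zeta/\sqrt L$, so $\Sm f$ is band-limited. Moreover,
\begin{equation}\label{eq:xi}
\Ex|\xi_\la|^j\le C\,R(\la)^j\qquad(1\le j\le5).
\end{equation}

\subsection{Warm-up: Approximation Factor $1$}

\begin{proposition}\label{prop:one}
For every $L\ge1$, there is a proper learner that uses $8m$ samples and has error at most $\opt+C\rho+e^{CL}\sqrt{\ell/m}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Let $f_{i,x}(\la)=|\la-mq_i(x)|$. The derivative of $\Sm f_{i,x}(t^2/2)$ is bounded by $|t|+\Ex|\zeta|$. So Lemma~\ref{lem:deconv} gives an unbiased estimator $g_{i,x}$ of $\Sm f_{i,x}$ with increments at most $e^{CL}$. By~\eqref{eq:xi}, $|\Sm f_{i,x}(\la_x)-f_{i,x}(\la_x)|\le CR(\la_x)$. By~\eqref{eq:Rsum}, Lemma~\ref{lem:conc}, and a union bound, every estimate $\frac1{2m}\sum_xg_{i,x}(Y_x)$ is within $C\rho+e^{CL}\sqrt{\ell/m}$ of $\tv(p,q_i)$. Output the hypothesis with the smallest estimate. The failure probability is at most $ne^{-3\ell}+e^{-2\ell}\le\delta$.
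\end{proof}

\subsection{The Test Function}

Let $G(z)=(1+z^2)^{-1/4}$ and $\bar G(z)=\int_0^1G(yz)\,dy$. On $(0,\infty)$, the function $\bar G(z)$ is strictly decreasing and $\sqrt z\,\bar G(z)$ is increasing, because the same holds for $z\mapsto G(yz)$ for each $y>0$. The ratio $\bar G(z)/\bar G(z/2)$ equals $1-z^2/16+O(z^4)$ near $0$ and tends to $2^{-1/2}$ at infinity. So there is a constant $c_1\in(0,1)$ with
\begin{equation}\label{eq:gap}
\bar G(z)\le\bigl(1-c_1\min\{1,z^2\}\bigr)\,\bar G(z/2)\qquad(z>0).
\end{equation}
Fix $\ga_0=\min\{1/200,\,c_1/6\}$. The next lemma gives an estimable function whose derivative imitates $G$. The error vanishes to second order at the center, which preserves the curvature in~\eqref{eq:gap}.

\begin{lemma}\label{lem:psi}
There is a constant $C_0\ge1$ for which the following holds with $M_r=C_0R(r)$. There are functions $\psi_r:[0,\infty)\to\R$ for $r\ge0$, jointly continuous in $r$ and their argument, such that $\psi_r(r)=0$ and
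\begin{equation}\label{eq:psi}
|\psi_r'(\la)-G(z)|\le\ga_0\min\{1,z^2\}\,G(z),\qquad z=\frac{\la-r}{M_r}.
\end{equation}
Moreover, $\psi_r(\la)=\Ex g_r(\Poi(\la))$ for a function $g_r$ with increments at most $B=e^{CL}$.
\end{lemma}

\begin{proof}
The function $H(z)=(1-G(z))/z^2$ is smooth and bounded, and $|H'(z)|\le C(1+|z|)^{-3}$. Separating the cases $|y|\le(1+|z|)/2$ and $|y|>(1+|z|)/2$ gives
\begin{equation}\label{eq:H}
|H(z+y)-H(z)|\le\frac{C|y|}{(1+|z|)^3}+\frac{C|y|^5}{(1+|z|)^5}.
\end{equation}
Let $f_r(\la)=H((\la-r)/M_r)$. Define $\psi_r$ by $\psi_r(r)=0$ and $\psi_r'(\la)=1-z^2\,\Sm f_r(\la)$. Joint continuity follows from dominated convergence.

By~\eqref{eq:Rmove}, $R(\la)/M_r\le2\sqrt{(1+|z|)/C_0}$. Apply~\eqref{eq:H} with $y=\xi_\la/M_r$ and use~\eqref{eq:xi}:
\[
|\psi'_r(\la)-G(z)|=z^2\,|\Sm f_r(\la)-f_r(\la)|\le\frac{C}{\sqrt{C_0}}\cdot\frac{z^2}{(1+|z|)^{5/2}}\le\frac{C}{\sqrt{C_0}}\min\{1,z^2\}\,G(z).
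\]
This gives~\eqref{eq:psi} for a large enough $C_0$. In particular, $0<\psi_r'\le2$.

For $\Phi(t)=\psi_r(t^2/2)$ we have $\Phi'(t)=t-tz^2\,\Sm f_r(t^2/2)$, where $z$ is a polynomial in $t$. Multiplying by a polynomial does not enlarge the support of a Fourier transform, and integrating adds at most the point $0$. So $\psi_r$ is band-limited. Since $|\Phi'(t)|\le2|t|$, Lemma~\ref{lem:deconv} applies.
\end{proof}

\subsection{The Pointwise Inequality}

Let $0<\ga\le\ga_0$, and set $\tau_r=C_1\ga^{5/2}M_r$ with $C_1=3\sqrt{2/c_1}$. For a sign $\sigma\in\{\pm1\}$ and $q,r\ge0$, define
\[
a_\sigma(q,r)=\frac{\bigl(\sigma(q-r)-\tau_r\bigr)_+}{\psi_r(q)},
\]
interpreted as $0$ when the numerator vanishes. Since $\tau_r>0$, this is continuous in $r$. Note that $a_{+1}\ge0\ge a_{-1}$. The following lemma is the main step of the upper bound.

\begin{lemma}\label{lem:point}
Let $q,r,\la\ge0$ and $\sigma\in\{\pm1\}$. Put
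\[
u=\sigma(\la-r),\qquad b=\sigma(q-r),\qquad w=u-b,\qquad T=a_\sigma(q,r)\,\psi_r(\la).
\]
Then
\begin{align}
u_+&\le w_++(1-\ga)w_-+T+\tau_r,\label{eq:I}\\
u_++b_+&\le w_++(2-\ga)w_-+2T+2\tau_r.\label{eq:II}
\end{align}
\end{lemma}

\begin{proof}
Divide all quantities by $M_r$. Thus $\tau=C_1\ga^{5/2}$, and the test function becomes $\psi(z)=\sigma\psi_r(r+\sigma M_rz)/M_r$. This function is increasing, and its derivative satisfies the bound~\eqref{eq:psi}. Integrating that bound shows that $\psi(z)/(z\bar G(z))$ is within $\ga_0\min\{1,z^2\}$ of $1$.

If $b\le\tau$, then $T=0$ and both claims follow from $u_+\le w_++b_+$. So assume $b>\tau$, in which case $T=(b-\tau)\psi(u)/\psi(b)$.

\medskip\noindent{\em Case 1: $u\ge b$.} Here $T\ge b-\tau$ and $w_+=u-b$, and both claims follow.

\medskip\noindent{\em Case 2: $0\le u<b$.} The average of $G$ over $[u,b]$ is at most $\bar G(b)$. Hence
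\[
b-\tau-T=(b-\tau)\,\frac{\psi(b)-\psi(u)}{\psi(b)}\le\frac{1+\ga_0}{1-\ga_0}\,(b-u)\le\tfrac43w_- .
\]
Therefore $u-T\le\tau+\frac13w_-$ and $u+b-2T\le2\tau+\frac53w_-$, as required.

\medskip\noindent{\em Case 3: $u<0$.} Write $v=-u$, so that $w_-=v+b$. Both claims follow from
\begin{equation}\label{eq:case3}
-T\le(1-\ga)v+b/3 .
\end{equation}
To prove this, we start from
\[
-T\le\Bigl(1-\frac\tau b\Bigr)\cdot v\cdot\frac{\bar G(v)}{\bar G(b)}\cdot\frac{1+\ga_0\min\{1,v^2\}}{1-\ga_0\min\{1,b^2\}}.
\]
Suppose first that $v\le2b$. The monotonicity properties of $\bar G$ give $v\bar G(v)/\bar G(b)\le\max\{v,\sqrt{vb}\}\le v+b/4$. So
\[
-T\le(1+3\ga_0)(v+b/4)\le(1-\ga)v+\bigl(\tfrac14+2\ga+7\ga_0\bigr)b,
\]
which implies~\eqref{eq:case3}.

Suppose now that $v>2b$, and let $\mu=\min\{1,v^2\}$. By~\eqref{eq:gap} and $\bar G(b)\ge\bar G(v/2)$,
\[
-T\le\Bigl(1-\frac\tau b\Bigr)v\,(1-c_1\mu)(1+3\ga_0\mu)\le\Bigl(1-\frac\tau b\Bigr)\Bigl(1-\frac{c_1\mu}2\Bigr)v .
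\]
If $\tau/b\ge\ga$ or $c_1\mu/2\ge\ga$, this gives~\eqref{eq:case3}. Otherwise $b>C_1\ga^{3/2}$ and $v<\sqrt{2\ga/c_1}$, so $\ga v\le b/3$. Then $-T\le v\le(1-\ga)v+b/3$.
\end{proof}

\section{Hypothesis Selection Below Factor $2$}

Let $0<\ga\le\ga_0$. The learner is described in Figure~\ref{fig:alg}. It uses the parameters
\[
W=\sqrt{\ln(2K)},\qquad A=5W\sqrt L,\qquad\eta=\frac{\sqrt{\ell/m}}{ABW}.
\]
Each hypothesis appears with both signs. One copy guards against predicting too little mass and the other against predicting too much, so that the final normalization costs nothing.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf Hypothesis Selection, One Domain Element at a Time}\end{center}
\begin{enumerate}
\item For each $x$, let $I_x=\{v\ge0:|\sqrt v-\sqrt{Y'_x}|\le W\}$. Let $\bar q_{i,x}$ be the point of $I_x$ nearest to $mq_i(x)$.
\item Set $h_{i,\sigma}=1/(2n)$ for all $i\in[n]$ and $\sigma\in\{\pm1\}$.
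\item For $x=1,\ldots,N$:
\begin{enumerate}
\item Choose $r_x\in I_x$ such that $\sum_{i,\sigma}h_{i,\sigma}\,a_\sigma(\bar q_{i,x},r_x)=0$.
\item Read $Y_x$. Let $V_x=\eta\,g_{r_x}(Y_x)$, and let $\bar V_x$ be $V_x$ clipped to $[-\frac1{2A},\frac1{2A}]$.
\item Multiply each $h_{i,\sigma}$ by $1+a_\sigma(\bar q_{i,x},r_x)\,\bar V_x$.
\end{enumerate}
\item Output $\hat q=r/\|r\|_1$ (any distribution if $r=0$). The proper version outputs the member $\hat q^{\sf prop}$ of $\Q$ nearest to $\hat q$.
\end{enumerate}
\end{tcolorbox}
\caption{The learner with factor $2-\ga$, and its proper version with factor $3-\ga$.}
\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:upper}
For every $L\ge1$, the learner uses $8m$ samples, and with probability at least $1-\delta$,
\[
\tv(\hat q,p)\le(2-\ga)\opt+6\cE\qquad\text{and}\qquad\tv(\hat q^{\sf prop},p)\le(3-\ga)\opt+6\cE,
\]
where $\cE=C\ga^{5/2}\rho+e^{CL}\ln(2K)\sqrt{\ell/m}$.
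\end{proposition}

We may assume $\cE\le1/4$, since otherwise there is nothing to prove.

\subsection{The Weights}

\begin{claim}\label{cl:valid}
The point $r_x$ exists, all coefficients satisfy $|a_\sigma(\bar q_{i,x},r_x)|\le A$, and $h$ remains a probability vector.
\end{claim}

\begin{proof}
At the left endpoint of $I_x$ all coefficients with $\sigma=-1$ vanish, so the sum in Step 3(a) is nonnegative. At the right endpoint it is nonpositive. By continuity it has a root.

For $q,r\in I_x$ we have $|\sqrt q-\sqrt r|\le2W$, so $|q-r|\le4W\sqrt r+4W^2\le4W^2LM_r$. By~\eqref{eq:psi},
\[
|a_\sigma(q,r)|\le\frac2{G(4W^2L)}\le2\sqrt{1+4W^2L}\le A .
\]
Thus every multiplier in Step 3(c) is at least $1/2$. The choice of $r_x$ preserves the total weight.
\end{proof}

Let $\bar\la_x$ be the point of $I_x$ nearest to $\la_x$, and let $d_x=|\la_x-\bar\la_x|$.

\begin{claim}\label{cl:pilot}
Except with probability $e^{-3\ell}$, we have $\sum_xd_x\le CW\sqrt{m\ell}\le m$.
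\end{claim}

\begin{proof}
Since $Y'_x\in I_x$, we have $d_x\le|Y'_x-\la_x|\cdot\mathbf 1[\la_x\notin I_x]$. By Cauchy--Schwarz and~\eqref{eq:tail}, $\Ex d_x\le\sqrt{2\la_xe^{-W^2}}=\sqrt{\la_x/K}$. So $\sum_x\Ex d_x\le\sqrt{mN/K}=\sqrt{m\ell}$. As functions of $Y'_x$, the endpoints of $I_x$ have increments at most $3W$, and hence so does $d_x$. Now apply Lemma~\ref{lem:conc}. The last inequality holds because $\cE\le1/4$.
\end{proof}

From now on, condition on a value of $Y'$ that satisfies Claim~\ref{cl:pilot}.

\begin{claim}\label{cl:regret}
Fix $i$ and $\sigma$, and let $T_x=a_\sigma(\bar q_{i,x},r_x)\psi_{r_x}(\la_x)$. Except with probability $e^{-3\ell}$,
\[
\sum_xT_x\le C\,ABW\sqrt{\ell/m}\;(m+\|r\|_1).
\]
\end{claim}

\begin{proof}
Write $a_x=a_\sigma(\bar q_{i,x},r_x)$ and $\phi(v)=\min\{A^2v^2,A|v|\}$. We have $a_x^2\bar V_x^2\le\phi(V_x)$ and $|a_x(V_x-\bar V_x)|\le2\phi(V_x)$. Since $|a_x\bar V_x|\le1/2$,
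\begin{equation}\label{eq:inverse}
(1+a_x\bar V_x)^{-1}\le1-a_x\bar V_x+2a_x^2\bar V_x^2\le1-a_xV_x+4\phi(V_x).
\end{equation}
Let $\Ex_x$ denote expectation given $Y_1,\ldots,Y_{x-1}$. These counts determine $r_x$ and $a_x$, so $\Ex_x[a_xV_x]=\eta T_x$.Write $V_x=v+v'$ with $v'=\eta(\psi_{r_x}(\la_x)-\psi_{r_x}(\bar\la_x))$. Then $|v'|\le2\eta d_x$ and $\phi(V_x)\le4A^2v^2+2A|v'|$. Both $r_x$ and $\bar\la_x$ lie in $I_x$, so
\[
\psi_{r_x}(\bar\la_x)^2\le4(\bar\la_x-r_x)^2\le32W^2(\bar\la_x+r_x).
\]
With the variance bound of Lemma~\ref{lem:conc}, this gives $\Ex_xv^2\le\eta^2\bigl(B^2\la_x+32W^2(\la_x+d_x+r_x)\bigr)$. Substituting in~\eqref{eq:inverse},
\[
\Ex_x(1+a_x\bar V_x)^{-1}\le e^{-\eta(T_x-\Delta_x)},\qquad\Delta_x=C\eta(ABW)^2(\la_x+d_x+r_x)+CAd_x .
\]
Hence $\prod_x(1+a_x\bar V_x)^{-1}e^{\eta(T_x-\Delta_x)}$ has expectation at most $1$. Also $\prod_x(1+a_x\bar V_x)\le2n\le e^\ell$, because the final weight $h_{i,\sigma}$ is at most $1$. By Markov's inequality, $\sum_xT_x\le4\ell/\eta+\sum_x\Delta_x$ except with probability $e^{-3\ell}$. Substitute the value of $\eta$ and use Claim~\ref{cl:pilot}.
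\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $q_i$ be a hypothesis nearest to $p$, and suppose that Claim~\ref{cl:regret} holds for this $i$ and both signs. Including the generation of the counts, the total failure probability is at most $e^{-2\ell}+3e^{-3\ell}\le\delta$.

\paragraph{Undoing the clipping.}
Fix $x$ and $\sigma$. Let $q=mq_i(x)$ and $\bar q=\bar q_{i,x}$, and put $w=\sigma(\la_x-q)$ and $\bar w=\sigma(\la_x-\bar q)$. Projection onto $I_x$ is monotone and $1$-Lipschitz, so $\bar w_\pm\le w_\pm+d_x$. We also have
\[
(\sigma(q-\bar q))_++\bar w_-\le w_-+2d_x .
\]
Indeed, if the first term is positive, then $\bar q$ lies between $\bar\la_x$ and $q$, and the left side is at most $\sigma(q-\bar\la_x)+d_x$.

Apply Lemma~\ref{lem:point} to $(\bar q,r_x,\la_x)$. By the bounds above and $(\sigma(q-r_x))_+\le(\sigma(\bar q-r_x))_++(\sigma(q-\bar q))_+$,
\begin{align*}
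(\sigma(\la_x-r_x))_+&\le w_++(1-\ga)w_-+T_x+\tau_{r_x}+2d_x,\\
(\sigma(\la_x-r_x))_++(\sigma(q-r_x))_+&\le w_++(2-\ga)w_-+2T_x+2\tau_{r_x}+5d_x .
\end{align*}
Summed over $x$, each of $w_+$ and $w_-$ gives $m\cdot\opt$. By~\eqref{eq:Rsum}, Claims~\ref{cl:pilot} and~\ref{cl:regret}, and $ABW\le e^{CL}\ln(2K)$, for both signs,
\begin{align}
\sum_x(\sigma(\la_x-r_x))_+&\le(2-\ga)\,m\,\opt+\cE\,(m+\|r\|_1),\label{eq:sumI}\\
\sum_x(\sigma(\la_x-r_x))_++\sum_x(\sigma(mq_i(x)-r_x))_+&\le(3-\ga)\,m\,\opt+\cE\,(m+\|r\|_1).\label{eq:sumII}
\end{align}

\paragraph{Normalizing.}
For $\sigma=-1$, \eqref{eq:sumI} gives $\|r\|_1-m\le2m+(m+\|r\|_1)/4$, so $\|r\|_1\le5m$. Now take $\sigma=+1$ if $\|r\|_1\le m$, and $\sigma=-1$ otherwise. Then $\sigma(m\hat q(x)-r_x)\ge0$ for all $x$, so every distribution $p'$ satisfies
\[
m\,\tv(\hat q,p')\le\sum_x\bigl(\sigma(mp'(x)-r_x)\bigr)_+ .
\]
The bound for $\hat q$ now follows from~\eqref{eq:sumI}. The bound for $\hat q^{\sf prop}$ follows from~\eqref{eq:sumII}, because $\tv(\hat q^{\sf prop},p)\le\tv(q_i,\hat q)+\tv(\hat q,p)$.\qed

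\section{A Matching Lower Bound}

\subsection{Two Priors with Matching Moments}

Let $L\ge1$, $0<\theta\le1/4$, and $\la>0$. Write
\[
R=R(\la),\qquad s=\sqrt\theta\,R,\qquad\beta=\frac{\theta s}{1-\theta},
\]
and assume that $s\le\la$. Note that $\beta=\theta(s+\beta)$ and $\theta s\le\beta\le s/3$. With $\langle u\rangle$ denoting the point mass at $u$, define for $\sigma\in\{\pm1\}$
\[
\mu^0_\sigma=(1-\theta)\langle\la+\sigma\beta\rangle+\theta\langle\la-\sigma s\rangle .
\]
We will use the identity
\begin{equation}\label{eq:chi}
\sum_{j\ge0}\frac{\Pr[\Poi(u)=j]\,\Pr[\Poi(u')=j]}{\Pr[\Poi(u_0)=j]}=e^{(u-u_0)(u'-u_0)/u_0}.
\end{equation}
We will also use the Markov--Bernstein inequality (see~\cite{DL93}). It states that a polynomial $P$ of degree at most $D$ satisfies, on $J=[u_0-w,u_0+w]$ and for $j=1,2,3$,
\begin{equation}\label{eq:MB}
|P^{(j)}(u)|\le C\,\Delta(u)^{-j}\max_J|P|,\qquad\Delta(u)=\frac{\sqrt{w^2-(u-u_0)^2}}D+\frac w{D^2}.
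\end{equation}

\begin{lemma}\label{lem:priors}
There are nonnegative measures $\nu_{+1},\nu_{-1}$ on $[0,\infty)$, with the same mass $\omega\le C\theta^2$ and supported within $16L^2R$ of $\la$, with the following properties.
\begin{enumerate}
\item $\int(R+|u-\la|)\,d\nu_\sigma(u)\le C\theta\beta$.
\item Let $\mu_\sigma=(\mu^0_\sigma+\nu_\sigma)/(1+\omega)$, and let $\Pi_\sigma$ be the law of $\Poi(U)$ for $U\sim\mu_\sigma$. Then $\tv(\Pi_{+1},\Pi_{-1})\le e^{-60L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\lceil100L\rceil$. If $\la\le4L$, take $u_0=w=8L$. Otherwise take $u_0=\la$ and $w=2\sqrt{\la L}$. In both cases $J\subseteq[0,\infty)$ lies within $16L^2R$ of $\la$, we have $w^2/u_0\le8L$, and $J$ contains $J_0=\{u\ge0:|u-\la|\le R\}$.

We check that $\Delta(u)\ge cR$ on $J_0$. In the first case $u\le7L$, so $\Delta(u)\ge cR(u)$, and~\eqref{eq:Rmove} gives $R\le3R(u)$. In the second case $|u-u_0|\le R\le\frac32\sqrt{\la/L}\le\frac34w$, so $\Delta(u)\ge cw/D\ge cR$.

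\paragraph{A weighted derivative bound.}
Suppose that $\deg P\le D$ and $|P(u)|\le R+|u-\la|$ on $J$. We claim that $|P'''|\le C/R^2$ on $J_0$.

Write $P(u)=P(\la)+(u-\la)P_1(u)$ and $\|P_1\|=\max_J|P_1|$. Then $|P_1(u)|\le1+2R/|u-\la|$ on $J$. By~\eqref{eq:MB}, $|P_1'|\le C_2\|P_1\|/R$ on $J_0$ for a constant $C_2\ge1$. Let $R'=R/(4C_2)$. If $|P_1|$ attains its maximum within $R'$ of $\la$, then $|P_1(\la+R')|\ge\|P_1\|/2$. So in every case $|P_1|\ge\|P_1\|/2$ at some point of $J$ at distance at least $R'$ from $\la$. It follows that $\|P_1\|\le2+16C_2$. The claim now follows from~\eqref{eq:MB} and $P'''=3P_1''+(u-\la)P_1'''$.

\paragraph{Repairing the moments.}
The measures $\mu^0_{\pm1}$ have mean $\la$ and equal variances, and they are supported in $J_0$. Their third absolute central moments are at most $2\beta s^2$. By Taylor's theorem, every $P$ as above satisfies
\[
\Bigl|\int P\,d(\mu^0_{+1}-\mu^0_{-1})\Bigr|\le\frac{C\beta s^2}{R^2}=C\theta\beta .
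\]
By Hahn--Banach, this functional extends with the same bound to the continuous functions on $J$, normed by $\max_J|f(u)|/(R+|u-\la|)$. By the Riesz representation theorem, the extension is a signed measure $\nu$ with $\int(R+|u-\la|)\,d|\nu|\le C\theta\beta$.

Write the Jordan decomposition as $\nu=\nu_{-1}-\nu_{+1}$. Taking $P=1$ shows that the two parts have the same mass $\omega\le C\theta\beta/R\le C\theta^2$. By construction, $\mu_{+1}$ and $\mu_{-1}$ have equal moments up to order $D$.

Let $M_j$ be the difference of their $j$th moments about $u_0$. Then $M_j=0$ for $j\le D$, and always $|M_j|\le2w^j$. Cauchy--Schwarz and~\eqref{eq:chi} give
\[
\tv(\Pi_{+1},\Pi_{-1})^2\le\frac14\sum_j\frac{M_j^2}{j!\,u_0^j}\le\sum_{j>D}\frac{(8L)^j}{j!}\le\sum_{j>D}4^{-j}\le e^{-120L}.\qedhere
\]
\end{proof}

\subsection{The Hard Instance}

\begin{proposition}\label{prop:lower}
There is a constant $K_0$ for which the following holds. Let $K\ge K_0$, $K^{-2/9}\le\ga\le2$, and $\eps\le c\ga^2$. Then
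\[
m_{2-\ga}\ge c\,\frac N{\ln K}\left(\frac{\ga^5}{\eps^2}+\frac{\ga^{5/2}}\eps\right)
\]
if $\ga\le1$. For $n=2$, the same bound holds for $m^{\sf prop}_{3-\ga}$ for all such $\ga$.
\end{proposition}

\paragraph{Parameters.}
Set $L=\ln(2K)$ and $\theta=c_2\ga$, where $c_2$ is a small constant. The constants $C$ below do not depend on $c_2$, and $K_0$ is chosen after $c_2$. Choose $\la$ so that
\begin{equation}\label{eq:lambda}
\frac{R(\la)}\la=\frac1{\sqrt{\la L}}+\frac1{\la L}=\frac{8\eps}{\ga\theta^{3/2}} .
\end{equation}
Then $s\le\la$ whenever $\eps\le c_2\ga^2/8$, and $\la L\ge c(\ga^5/\eps^2+\ga^{5/2}/\eps)$.

\paragraph{The class.}
Let $k=\lfloor\log_2n\rfloor$ and $N'=2k\lfloor N/2k\rfloor\ge N/2$. Split $[N']$ into $k$ equal blocks and give each block a sign. Set $\sigma_x$ to that sign on the first half of the block, and to its negation on the second half. Let $q_x=\la+\sigma_x\beta$. The class $\Q$ consists of the $2^k\le n$ distributions $q/(\la N')$ obtained in this way.

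\paragraph{The experiment.}
Suppose that a learner succeeds on $\Q$ with $m\le\la N'/4$ samples. It suffices to derive a contradiction.

Choose the block signs uniformly at random. Independently for each $x\in[N']$, draw $U_x\sim\mu_{\sigma_x}$ and then $Y_x\sim\Poi(U_x)$. Call $x$ {\em plain}, a {\em spike}, or {\em stray} according to whether $U_x$ came from the component $\langle q_x\rangle$, $\langle\la-\sigma_xs\rangle$, or $\nu_{\sigma_x}$. The target is $p=U/\|U\|_1$.

If $\sum_xY_x\ge m$, order the counted observations at random and give the first $m$ to the learner. Given the signs, $U$, and the total count, these are independent samples from $p$. If $\sum_xY_x<m$, use a fixed member of $\Q$ as the output. Let $y=\la N'\hat q$ be the rescaled output, let $\bar y_x$ be $y_x$ clipped to $[\la-s,\la+s]$, and put $e_x=|\bar y_x-q_x|$.

\medskip
The first claim says that the learner pays for the spikes, and pays again for its distance from the correct hypothesis.

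\begin{claim}\label{cl:typical}
Except with probability $\delta/4$, we have $\sum_xY_x\ge m$ and
\begin{gather*}
\bigl|\|U\|_1-\la N'\bigr|\le C\theta\beta N',\qquad\|U-q\|_1\le(1+C\theta)\beta N',\\
\|y-U\|_1\ge(1-C\theta)\beta N'+\sum_x\min\{e_x,2\beta\}.
\end{gather*}
\end{claim}

\begin{proof}
Condition on the signs. We exclude six events, each of probability at most $e^{-2\ell}$. This suffices because $6e^{-2\ell}\le\delta/4$.

By Hoeffding's inequality, a sum of $N'$ independent variables, each bounded by $Cs$ in absolute value, is within $\theta\beta N'$ of its mean except with probability $2e^{-c\theta^4N'}$. This is at most $e^{-2\ell}$ for large $K_0$, since $\theta^4N\ge c_2^4K^{1/9}\ell$. We use this fact four times.

\medskip\noindent{\em The target.}
The sum of $R+|U_x-\la|$ over the stray elements has mean at most $C\theta\beta N'$, and each term is at most $17L^2R$. By the multiplicative Chernoff bound, it is at most $2C\theta\beta N'$ except with probability $e^{-c\theta^{5/2}N'/L^2}\le e^{-2\ell}$.

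Over the other elements, the sum of $U_x-\la$ has mean $0$, and the sum of $|U_x-q_x|$ has mean at most $\theta(s+\beta)N'=\beta N'$. Two uses of Hoeffding's inequality give the first two bounds.

In particular $\|U\|_1\ge\la N'/2$. By~\eqref{eq:tail}, we then have $\sum_xY_x\ge\la N'/4$ except with probability $e^{-c\la N'}$. This is at most $e^{-2\ell}$, because $\la\ge s\ge\sqrt\theta/L$.

\medskip\noindent{\em The learner.}
Condition also on the counts and on all randomness used to produce $y$ from them. The elements remain independent. Let $\pi_0$ and $\pi_1$ be the conditional probabilities that $x$ is plain and that $x$ is a spike. They depend only on $(\sigma_x,Y_x)$.

The variable $|\bar y_x-U_x|\cdot\mathbf 1[x\text{ is not stray}]$ is at most $|y_x-U_x|$, and at most $2s$. By the triangle inequality and $e_x\le2s$, its conditional mean is at least
\[
\pi_0e_x+\pi_1(s+\beta-e_x)\ge\min\{e_x,2\beta\}+\Xi_x,
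\]
where
\[
\Xi_x=\pi_1(s+\beta)-2\beta(1-\pi_0+\pi_1)-2s(\pi_1-\pi_0)_+ .
\]
Hoeffding's inequality therefore gives $\|y-U\|_1\ge\sum_x\min\{e_x,2\beta\}+\sum_x\Xi_x-\theta\beta N'$.

Given only the signs, the $\Xi_x$ are independent and bounded by $Cs$. We have $\Ex\pi_1=\theta/(1+\omega)$ and $\Ex(1-\pi_0+\pi_1)\le2\theta+\omega$. By $(a-b)_+\le a^2/(4b)$ and~\eqref{eq:chi},
\[
\Ex(\pi_1-\pi_0)_+\le\frac{\theta^2}{4(1-\theta)}\,e^{(s+\beta)^2/q_x}\le C\theta^2 .
\]
The last step uses $q_x\ge2\la/3$ and $s^2\le\la$. The latter follows from $s\le\la$ when $\la\le1$, and from $R\le2\sqrt\la$ when $\la>1$. Thus $\Ex\Xi_x\ge(1-C\theta)\beta$. A final use of Hoeffding's inequality proves the third bound.
\end{proof}

The second claim says that the learner is often no closer to the correct hypothesis than a guess would be.

\begin{claim}\label{cl:hidden}
With probability greater than $3\delta/2$, we have $\sum_x\min\{e_x,2\beta\}\ge(1-\theta)\beta N'$. If $n=2$ and the learner is proper, this holds with $2\beta N'$ on the right side.
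\end{claim}

\begin{proof}
Let $\epsilon_1=\tv(\Pi_{+1},\Pi_{-1})\le(2K)^{-60}$. Independently mark each $x$ with probability
\[
1-\frac{\min\{\Pi_{+1}(Y_x),\Pi_{-1}(Y_x)\}}{\Pi_{\sigma_x}(Y_x)} .
\]
Given the signs, the elements are marked independently with probability $\epsilon_1$. The probability that $x$ is unmarked and has a given count does not depend on $\sigma_x$. Call a block {\em hidden} if it has no marked element. Given the counts, the marks, and the output, the signs of the hidden blocks are independent and uniform.

Let $F$ be the event that at least $(1-\theta)k$ blocks are hidden. We check that $\Pr[F]>3\delta$. If $\ln(1/\delta)\ge\ell/2$, then
\[
\Pr[F]\ge(1-\epsilon_1)^N\ge e^{-\ell/50}\ge\delta^{1/25}>3\delta .
\]
Otherwise $k\ge\ell/4$, so a block has at most $4K$ elements. It fails to be hidden with probability at most $4K\epsilon_1\le\theta/2$, and Markov's inequality gives $\Pr[F]\ge1/2>3\delta$.

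For a fixed $\bar y_x$, the values of $\min\{e_x,2\beta\}$ under the two choices of $\sigma_x$ add up to at least $2\beta$. Pair each assignment of signs to the hidden blocks with its negation. On $F$, at least one assignment in each pair gives a sum of at least $(1-\theta)\beta N'$. This proves the first statement.

If $n=2$, then $F$ says that the only block is hidden. A proper learner then picks the wrong hypothesis with probability $1/2$, in which case $e_x=2\beta$ for every $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\alpha^\star=2$ in the general case and $\alpha^\star=3$ in the proper case. Claims~\ref{cl:typical} and~\ref{cl:hidden} hold together with probability greater than $\delta$. Since $\|\la N'p-U\|_1=\bigl|\|U\|_1-\la N'\bigr|$, they imply
\[
\opt\le\frac\beta{2\la}(1+C\theta),\qquad\tv(\hat q,p)\ge\frac\beta{2\la}(\alpha^\star-C\theta).
\]
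For small enough $c_2$, \eqref{eq:lambda} then gives
\[
\tv(\hat q,p)-(\alpha^\star-\ga)\opt\ge\frac{\ga\beta}{4\la}\ge\frac{\ga\theta^{3/2}R}{4\la}=2\eps .
\]
So with probability greater than $\delta$, the learner receives $m$ samples from $p$ and violates its guarantee. This is a contradiction.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:proper}}

\paragraph{Upper bounds.}
Use Proposition~\ref{prop:upper} if $\ga\le\ga_0$, and Proposition~\ref{prop:one} otherwise. In both cases, for every $L\ge1$, it suffices to take
\[
\frac{CN}L\left(\frac{\ga^5}{\eps^2}+\frac{\ga^{5/2}}\eps\right)+e^{CL}\ln^2(2K)\,\frac\ell{\eps^2}
\]
samples. With $L=1$ this is $O(m^\star\ln^2K)$.

If $\ga\ge K^{-1/6}$, take $L=\max\{1,c\ln K\}$ with $c$ so small that $e^{CL}=O(K^{1/12})$. Since $\ga^5N\ge K^{1/6}\ell$, the second term is then $O(\ga^5N/(\eps^2\ln K))$, and the total is $O(m^\star)$.

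\paragraph{Lower bounds.}
The bound $\Omega(\ell/\eps^2)$ is standard and holds even when $\opt=0$. Distinguishing two coins gives $\Omega(\ln(1/\delta)/\eps^2)$. Fano's inequality, applied to perturbations of the uniform distribution on $2\lfloor\ln n\rfloor\le N$ points, gives $\Omega(\ln n/\eps^2)$.

Since $\eps\le\ga^2$, we have $m^\star\le C(\ell+\ga^{9/2}N)/\eps^2$. So the standard bound suffices if $K<K_0$ or $\ga<K^{-2/9}$. In all other cases, Proposition~\ref{prop:lower} supplies the second term of $m^\star$. This proves Theorem~\ref{thm:main}.

For proper learners, apply the same reasoning with $n=2$ and $\delta=1/10$, and use monotonicity in $n$ and $\delta$. This gives the second term of $m^\star$ with $\ln N$ in place of $\ln K$. When $\ell\le\sqrt N$, these logarithms differ by a factor of at most $2$. Together with the standard bound, this proves Theorem~\ref{thm:proper}.\qed

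\end{document}
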